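\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Convergence Rates for Stochastic Approximation with\\
Biased Noise and Unbounded Variance: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main result of Karandikar and
Vidyasagar on Stochastic Gradient Descent (SGD) with biased gradients of
unbounded variance.
The result has two parts: almost sure convergence under a weak
Kurdyka--{\L}ojasiewicz condition, and an almost sure rate under the
Polyak--{\L}ojasiewicz condition.
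We obtain both, with no added hypotheses, from one inequality for the
relative drift of $1+t^\lambda J(\theta_t)$, where $J$ is the objective
function.
The Robbins--Siegmund theorem and its extensions are not invoked.
The only limit theorem that we quote is that a nonnegative supermartingale
converges.
The same argument covers Stochastic Approximation (SA).
As a supplement, we improve the exponent in the rate for SGD, and show that
the improved exponent is the best possible.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a smooth function $J:\R^d\to\R$ is to be minimized, and that at
time $t$ we observe only a random approximation $h_{t+1}$ to its gradient at
the current point $\theta_t$.
\textbf{Stochastic Gradient Descent (SGD)} is the recursion
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\alpha_t h_{t+1},
\end{equation}
with step sizes $\alpha_t\ge0$.
It is an instance of the \textbf{Stochastic Approximation (SA)} scheme of
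\cite{RM}, which seeks a zero of a map $f:\R^d\to\R^d$ from observations with
errors $\xi_{t+1}$, by means of
\begin{equation}\label{eq:sa}
\theta_{t+1}=\theta_t+\alpha_t[f(\theta_t)+\xi_{t+1}].
\end{equation}

Karandikar and Vidyasagar \cite{KV} analyzed these recursions when the errors
are biased, and have a conditional variance that may grow with both the time
and the state.
Their main result, \cite[Theorems 3 and 4]{KV}, gives conditions under which
$J(\theta_t)$ tends to $\inf J$ almost surely, together with a
rate.\footnote{We use the numbering of the arXiv version of \cite{KV}.
These are the two theorems of its Section 6.}
Neither convexity of $J$ nor boundedness of the iterates is assumed.
Our purpose is to prove this result by a shorter route.

Section \ref{sec:contrib} says what has been simplified, and
Section \ref{sec:earlier} describes the existing proofs and the ideas that we
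borrow.
Section \ref{sec:prelim} lists the assumptions.
The proof of the main result occupies Sections \ref{sec:process} and
\ref{ssec:main}.
Section \ref{ssec:sharp} sharpens the rate, Section \ref{sec:sa} treats SA,
and Section \ref{sec:conc} concludes.

\section{Contributions of the Paper}\label{sec:contrib}

We work with processes that are bounded below by \emph{one}, and measure
their drift \emph{relative} to their current value.
This has the following effects.
\begin{enumerate}
\item
The Robbins--Siegmund theorem is neither quoted nor proved in the usual way.
All errors become multiplicative, so the supermartingale in our argument is
positive by construction.
No accumulated errors have to be subtracted, and no stopping times have to be
introduced and removed, even if the step sizes are random.
The same lower bound makes the descent terms summable
(Theorem \ref{thm:drift}).
\item
No separate theorem on rates for stochastic processes is needed.
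The convergence theorem and the rate theorem are the cases $\lambda=0$ and
$\lambda>0$ of one inequality (Lemma \ref{lem:step}).
For the rate we only have to show that a process is bounded, and we do not
have to identify its limit.
\item
The term-by-term estimates of \cite{KV}, which lead to two error sequences,
are replaced by two one-line bounds and one error sequence.
\item
Beyond the simplification, the method improves the exponent
$\min\{1-2(\phi+\delta),\gamma-\phi\}$ of \cite{KV} to
$\min\{1-2(\phi+\delta),2\gamma\}$, which is optimal
(Theorem \ref{thm:sharp} and Example \ref{ex:sharp}).
Here $\phi,\delta,\gamma$ describe the step size, the variance and the bias.
The proof of the main result does not depend on this supplement.
\end{enumerate}

\section{Classical Results and Earlier Proofs}\label{sec:earlier}

Biased errors with growing variance already occur in the finite-difference
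method of Kiefer and Wolfowitz \cite{KW}.
The supermartingale approach, to which this paper belongs, goes back to
Gladyshev \cite{Gl} and to Robbins and Siegmund \cite{RS}.
The theorem of \cite{RS} concerns nonnegative adapted processes such that
\begin{equation}\label{eq:rs}
E(Z_{t+1}\mid\F_t)\le(1+A_t)Z_t+B_t-D_t .
\end{equation}
It asserts that $Z_t$ converges and $\sum D_t<\infty$, almost surely on the
event $\sum(A_t+B_t)<\infty$.
In the standard proof, one discounts by $\prod(1+A_s)$ and subtracts the
accumulated errors.
The resulting supermartingale need not be bounded below.
It is therefore stopped when those errors reach a given level, Doob's
convergence theorem is applied, and the level is sent to infinity.
See \cite{NP} and \cite[Theorem 4.2.1]{We} for recent accounts.
For deterministic errors one can avoid stopping by adding the tail of their
series, but for random errors that tail is not adapted.

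In \cite{KV}, the theorem of \cite{RS} is quoted, and a criterion for the
limit to be zero is deduced from it \cite[Theorem 1]{KV}.
That criterion is applied to $t^\lambda Z_t$ to obtain a theorem on rates
\cite[Theorem 2]{KV}.
Finally, SGD is shown to satisfy the hypotheses of both.
The weight $t^\lambda$, which we also use, is taken there from Liu and Yuan
\cite{LY}; see also \cite{SGD}.
The later rate proofs in \cite{WKAD,SWSI,Wg} likewise rest on \cite{RS}.
Two other routes have been used for related statements.
Hudiani \cite{Hu} combines Gronwall's inequality with Doob's theorem, while
Neri, Pischke and Powell \cite{NPP} develop a general quantitative theorem on
convergence to zero.

The closest antecedent of our Theorem \ref{thm:drift} is due to Sharia
\cite[Lemma 2.2]{Sh}.
It assumes that the positive part of the drift of a Lyapunov function $V$,
divided by $1+V$, is summable.
Thus the criterion is known, but it is derived there from \cite{RS}.
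We prove it directly, by an exponential form of the classical multiplicative
Doob decomposition (see, for instance, \cite[Section 2.3]{CI}).
Our contribution to the main result is this direct argument, together with
the reduction of both theorems of \cite{KV} to a single relative drift bound.

\section{Preliminaries}\label{sec:prelim}

Let $\{\F_t\}$ be a filtration, let $E_t$ be the conditional expectation given
$\F_t$, and put $CV_t(X)=E_t\|X-E_tX\|^2$.
The norm is Euclidean, and $x^+=\max\{x,0\}$.
Both $\theta_t$ and $\alpha_t$ are $\F_t$-measurable, so the step sizes may be
random.
As in \cite{KV}, $h_{t+1}$ and $\xi_{t+1}$ are square-integrable and
$\F_{t+1}$-measurable.
Statements about random variables hold almost surely.
The constants in $O(\cdot)$ and $\Omega(\cdot)$, and the meaning of
``for large $t$,'' may depend on the sample path.

\subsection{Classes of Functions}

The standing assumptions on $J$ are those of \cite{KV}.
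\begin{enumerate}
\item[(S1)] $J$ is $\mathcal C^1$, and $\nabla J$ is $L$-Lipschitz, with $L>0$.
\item[(S2)] $\inf J$ is finite, though possibly not attained.
We subtract a constant so that $\inf J=0$.
\end{enumerate}
Integrating $\nabla J$ along a segment gives the familiar bound
\begin{equation}\label{eq:taylor}
J(\theta+v)\le J(\theta)+\langle\nabla J(\theta),v\rangle+\tfrac L2\|v\|^2 .
\end{equation}
The left side is nonnegative.
The choice $v=-\nabla J(\theta)/L$, followed by the Cauchy--Schwarz inequality,
therefore gives
\begin{equation}\label{eq:grad}
\|\nabla J\|^2\le2LJ,\qquad
(1+\|\nabla J\|)^2\le\kappa(1+J),\qquad \kappa:=1+2L .
\end{equation}

\begin{definition}
A function $\psi:\R_+\to\R_+$ is of \textbf{Class $\mathcal B$} if $\psi(0)=0$
and $\psi$ has a positive infimum on each compact subinterval of $(0,\infty)$.
\end{definition}

The next three properties are assumed only where stated.
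\begin{enumerate}
\item[(PL)] $\|\nabla J\|^2\ge KJ$ on $\R^d$, for a constant $K>0$.
\item[(KL')] $\|\nabla J\|\ge\psi(J)$ on $\R^d$, for some $\psi$ of
Class $\mathcal B$.
\item[(NSC)] $J$ attains its infimum and has compact sublevel sets.
Moreover, the distance $\rho(\theta)$ from $\theta$ to the set of minimizers
satisfies $\rho(\theta)\le\eta(J(\theta))$ whenever $J(\theta)\le\ell$.
Here $\ell>0$, and $\eta:[0,\ell]\to\R_+$ is continuous with $\eta(0)=0$.
\end{enumerate}

\subsection{Assumptions on the Stochastic Gradient}

Write $J_t=J(\theta_t)$ and $g_t=\nabla J(\theta_t)$, and let
$x_t=E_th_{t+1}-g_t$ be the bias.
As in \cite{KV}, there are constants $\mu_t,M_t\ge0$ such that, for all $t$,
\begin{equation}\label{eq:noise}
\|x_t\|\le\mu_t(1+\|g_t\|),\qquad CV_t(h_{t+1})\le M_t^2(1+J_t).
\end{equation}

\section{A Convergence Theorem for Stochastic Processes}\label{sec:process}

We quote one textbook fact \cite[Theorem 4.2.12]{Du}:
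\emph{a nonnegative supermartingale converges almost surely to a finite
limit.}

\begin{theorem}\label{thm:drift}
Let $\{Y_t\}_{t\ge1}$ be an adapted process with values in $[1,\infty)$, such
that each $E_tY_{t+1}$ is finite.
Define its \textbf{relative drift} by
\[
r_t:=\frac{E_tY_{t+1}-Y_t}{Y_t}.
\]
Then, on almost every path with $\sum r_t^+<\infty$, the sequence $Y_t$ has a
finite limit and $\sum|r_t|<\infty$.
\end{theorem}

\begin{proof}
Put $R_t=r_1+\dots+r_{t-1}$ and $N_t=e^{-R_t}Y_t/Y_1$.
Then $N_1=1$ and
\[
E_tN_{t+1}=(1+r_t)e^{-r_t}N_t\le N_t ,
\]
so $N_t$ has a finite limit.
If $\sum r_t^+<\infty$, then $R_t$ has a limit in $[-\infty,\infty)$.
This limit is not $-\infty$, because $Y_t\ge1$ gives $e^{-R_t}\le Y_1N_t$.
Hence $\sum|r_t|<\infty$, and $Y_t=Y_1N_te^{R_t}$ converges.
\end{proof}

\textbf{Remark:}
The process $N_t$ is a supermartingale whatever the drift may be.
For this reason the condition $\sum r_t^+<\infty$ can be checked one path at a
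time, and for large $t$ only.
Although we do not need it, the theorem of \cite{RS} is a consequence:
under \eqref{eq:rs}, the process $Y_t=1+Z_t$ has $r_t\le A_t+B_t-D_t/Y_t$.

\section{Convergence of Stochastic Gradient Descent}\label{sec:sgd}

In this section $\{\theta_t\}$ is generated by \eqref{eq:sgd}, and (S1), (S2)
and \eqref{eq:noise} are in force.

\subsection{The Main Result}\label{ssec:main}

Define
\begin{equation}\label{eq:eps}
\varepsilon_t:=\kappa\,[\,\alpha_t\mu_t+L\alpha_t^2(1+\mu_t^2+M_t^2)\,].
\end{equation}

\begin{lemma}\label{lem:step}
For $\lambda\ge0$ and $t\ge1$, the relative drift of $Y_t=1+t^\lambda J_t$
satisfies
\begin{equation}\label{eq:key}
r_t\le(t+1)^\lambda
\left[\varepsilon_t-\frac{\alpha_t\|g_t\|^2-\lambda J_t/t}{Y_t}\right].
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:taylor},
\begin{equation}\label{eq:descent}
E_tJ_{t+1}-J_t\le-\alpha_t\|g_t\|^2-\alpha_t\langle g_t,x_t\rangle
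+\tfrac L2\alpha_t^2E_t\|h_{t+1}\|^2 .
\end{equation}
By \eqref{eq:grad} and \eqref{eq:noise}, we have
$|\langle g_t,x_t\rangle|\le\kappa\mu_t(1+J_t)$ and
\begin{equation}\label{eq:moment}
E_t\|h_{t+1}\|^2=\|g_t+x_t\|^2+CV_t(h_{t+1})
\le\kappa[(1+\mu_t)^2+M_t^2](1+J_t).
\end{equation}
Since $1+J_t\le Y_t$, the right side of \eqref{eq:descent} is at most
$\varepsilon_tY_t-\alpha_t\|g_t\|^2$.
Finally, Bernoulli's inequality $(1+1/t)^{-\lambda}\ge1-\lambda/t$ gives
\[
E_tY_{t+1}-Y_t\le(t+1)^\lambda\,[\,E_tJ_{t+1}-J_t+\lambda J_t/t\,].
\]
Substitute and divide by $Y_t$.
\end{proof}

The case $\lambda=0$ yields \cite[Theorem 3]{KV}.

\begin{theorem}\label{thm:conv}
Suppose that
\begin{equation}\label{eq:sum}
\sum_t\alpha_t^2<\infty,\qquad\sum_t\alpha_t\mu_t<\infty,\qquad
\sum_t\alpha_t^2M_t^2<\infty .
\end{equation}
\begin{enumerate}
\item The sequences $J_t$ and $g_t$ are bounded, and $J_t$ converges.
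\item If also (KL') holds and $\sum\alpha_t=\infty$, then $J_t\to0$ and
$g_t\to0$.
\item If, further, (NSC) holds, then $\rho(\theta_t)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:sum} and $\sum\alpha_t^2\mu_t^2\le(\sum\alpha_t\mu_t)^2$, the
sequence $\varepsilon_t$ is summable.
For $\lambda=0$, inequality \eqref{eq:key} reads
$r_t\le\varepsilon_t-\alpha_t\|g_t\|^2/(1+J_t)$.
By Theorem \ref{thm:drift}, $J_t$ has a finite limit $J_\infty$, and
\[
\sum_{t\ge1}\alpha_t\frac{\|g_t\|^2}{1+J_t}
\le\sum_{t\ge1}(\varepsilon_t+|r_t|)<\infty .
\]
If (KL') holds and $J_\infty>0$, then the fraction is bounded away from zero
for large $t$, which forces $\sum\alpha_t<\infty$.
Thus $J_\infty=0$ in Item 2.
The claims about $g_t$ follow from $\|g_t\|^2\le2LJ_t$.
In Item 3, $\rho(\theta_t)\le\eta(J_t)$ for large $t$, and $\eta(J_t)\to0$.
\end{proof}

The case $\lambda>0$ yields \cite[Theorem 4]{KV}.

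\begin{theorem}\label{thm:rate}
Suppose that (PL) holds, and that
\begin{equation}\label{eq:orders}
\mu_t=O(t^{-\gamma}),\quad M_t=O(t^\delta),\quad
\alpha_t=O(t^{-(1-\phi)}),\quad\alpha_t=\Omega(t^{-(1-C)}),
\end{equation}
where $\gamma>0$, $\delta\ge0$ and $0<C\le\phi<\min\{1/2-\delta,\gamma\}$.
Put
\[
\nu:=\min\{1-2(\phi+\delta),\ \gamma-\phi\}.
\]
Then $J_t$ and $\|g_t\|^2$ are $o(t^{-\lambda})$ for every
$\lambda\in(0,\nu)$.
In particular, any exponent $\lambda<\min\{1-2\delta,\gamma\}$ is achieved
when $\phi$ is small enough.
\end{theorem}

\begin{proof}
By \eqref{eq:eps} and \eqref{eq:orders}, $\varepsilon_t=O(t^{-1-\nu})$.
Fix $\lambda\in(0,\nu)$.
Since $t\alpha_t\to\infty$, we have
$\alpha_t\|g_t\|^2\ge K\alpha_tJ_t\ge\lambda J_t/t$ for large $t$.
For such $t$, \eqref{eq:key} gives $r_t\le(t+1)^\lambda\varepsilon_t$, which is
summable.
By Theorem \ref{thm:drift}, $t^\lambda J_t$ is bounded.
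Applying this along a sequence of exponents increasing to $\nu$ gives
$J_t=o(t^{-\lambda})$ for all $\lambda<\nu$.
The same holds for $\|g_t\|^2\le2LJ_t$.
For the last claim, note that $\nu\to\min\{1-2\delta,\gamma\}$ as $\phi\to0$.
\end{proof}

The main result is now fully proved.

\textbf{Remarks:}
\begin{enumerate}
\item
The conventions of \cite{KV}, that $\gamma=1$ if $\mu_t$ is eventually zero
and $\delta=0$ if $M_t$ is bounded, are special cases of \eqref{eq:orders}.
When both apply, every $\lambda<1$ is achievable, which is
\cite[Corollary 1]{KV}.
\item
The proof of Theorem \ref{thm:rate} does not use Theorem \ref{thm:conv}.
It needs only the boundedness of $N_t$, for which Ville's maximal inequality
$P(\sup_tN_t\ge n)\le1/n$ suffices.
\end{enumerate}

\subsection{The Optimal Exponent}\label{ssec:sharp}

Under (PL), bounds in expectation are known to involve the square of the bias
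\cite{AS}.
This suggests replacing $\gamma-\phi$ by $2\gamma$.
To do so, we apply Theorem \ref{thm:drift} to a process that ignores $J_t$ as
long as $J_t\le t^{-\lambda}$.
The use of such a threshold is in the spirit of Dvoretzky \cite{Dv}; see also
\cite{LXZ}.

\begin{theorem}\label{thm:sharp}
Suppose that (PL) and \eqref{eq:orders} hold, with $\gamma>0$, $\delta\ge0$
and $0<C\le\phi<1/2-\delta$.
Then $J_t$ and $\|g_t\|^2$ are $o(t^{-\lambda})$ for every
\[
\lambda<\nu^*:=\min\{1-2(\phi+\delta),\ 2\gamma\}.
\]
\end{theorem}

\begin{proof}
Fix $\lambda\in(0,\nu^*)$, and put $u_t=(t^\lambda J_t)^{1/2}$.
As before, it is enough to show that $u_t$ is bounded.

We first bound the conditional mean of $u_{t+1}$.
In \eqref{eq:descent}, use
$-\langle g_t,x_t\rangle\le\frac12\|g_t\|^2+\frac12\|x_t\|^2$ and
$\|x_t\|^2\le\kappa\mu_t^2(1+J_t)$.
With \eqref{eq:moment} and (PL), this gives
\[
E_tJ_{t+1}\le(1-\tfrac12K\alpha_t)J_t+\alpha_t\beta_t(1+J_t),
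\]
where $\beta_t:=\kappa[\mu_t^2+L\alpha_t(1+\mu_t^2+M_t^2)]=o(t^{-\lambda})$.
For large $t$ we have $4/t\le K\alpha_t\le1$ and
$(t+1)^\lambda\beta_t\le K/8$.
Since $(1+1/t)^\lambda\le1+1/t$ and $J_t\le u_t^2$, it follows for such $t$
that
\[
E_tu_{t+1}^2\le(1-\tfrac14K\alpha_t)u_t^2+\tfrac18K\alpha_t(1+u_t^2)
\le\max\{1,u_t^2\}.
\]
By Jensen's inequality, $E_tu_{t+1}\le\max\{1,u_t\}$ for large $t$.

Next we bound the conditional variance.
By \eqref{eq:grad}, the gradient of $\sqrt{J+1/n}$ has norm at most
$\sqrt{L/2}$ for every $n$, so $\sqrt J$ is Lipschitz with that constant.
Comparing $\sqrt{J_{t+1}}$ with the $\F_t$-measurable variable
$\sqrt{J(\theta_t-\alpha_tE_th_{t+1})}$ gives
\[
CV_t(u_{t+1})\le\tfrac L2(t+1)^\lambda\alpha_t^2M_t^2(1+u_t^2).
\]

Now let $F(u)=1+[(u-1)^+]^2$ and $Y_t=F(u_t)$.
The function $F$ is nondecreasing, $F(\max\{1,u\})=F(u)$, and
$1+u^2\le3F(u)$ for $u\ge0$.
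Also $F'$ is $2$-Lipschitz, so we may expand $F$ about $E_tu_{t+1}$ as in
\eqref{eq:taylor}.
For large $t$ we obtain
\[
E_tY_{t+1}\le F(E_tu_{t+1})+CV_t(u_{t+1})
\le\left[1+\tfrac{3L}2(t+1)^\lambda\alpha_t^2M_t^2\right]Y_t .
\]
As $\lambda<1-2(\phi+\delta)$, this shows that $\sum r_t^+<\infty$.
By Theorem \ref{thm:drift}, $Y_t$ is bounded, and hence so is $u_t$.
\end{proof}

\begin{example}\label{ex:sharp}
Neither term in $\nu^*$ can be increased.
Take $d=1$, $J(\theta)=\theta^2/2$, $\theta_0=1$ and
$\alpha_t=(t+1)^{\phi-1}$.

First let $h_{t+1}=\theta_t-(t+1)^{-\gamma}$.
Then $\theta_{t+1}$ is a convex combination of $\theta_t$ and
$(t+1)^{-\gamma}$.
By induction $\theta_t\ge(t+1)^{-\gamma}$, so $J_t$ is not $o(t^{-2\gamma})$.

Next let $h_{t+1}=\theta_t+\zeta_{t+1}$ with independent errors, where
$\zeta_{t+1}$ takes each of the values $\pm(t+1)^{\delta+1/2}$ with probability
$1/(2t+2)$, and is zero otherwise.
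Then \eqref{eq:noise} holds with $\mu_t=0$ and $M_t=(t+1)^\delta$.
By the second Borel--Cantelli lemma,
\[
|\theta_{t+1}-(1-\alpha_t)\theta_t|=(t+1)^{\phi+\delta-1/2}
\quad\text{infinitely often.}
\]
Hence $J_t$ is not $o(t^{-(1-2(\phi+\delta))})$.
Rare large errors are also the source of the lower bounds for convex problems
in \cite{OPW}.
\end{example}

For gradients built from function values with increment $c_t$, the model in
\cite{KV} is $\mu_t=O(c_t^k)$ and $M_t=O(1/c_t)$, where $k\ge1$.

\begin{corollary}
In this model, suppose that (PL) holds, and take $c_t=\Theta(t^{-1/(2k+2)})$.
Let $\lambda<k/(k+1)$.
If $\alpha_t=\Theta(t^{-(1-\phi)})$ with $\phi>0$ small enough, then $J_t$ and
$\|g_t\|^2$ are $o(t^{-\lambda})$.
\end{corollary}

\begin{proof}
If $c_t=\Theta(t^{-s})$, we may take $\gamma=ks$ and $\delta=s$.
For $s=1/(2k+2)$, Theorem \ref{thm:sharp} applies with $\nu^*=k/(k+1)-2\phi$.
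\end{proof}

Using Theorem \ref{thm:rate} with $s=1/(k+2)$ instead recovers the smaller
exponent $k/(k+2)$ of \cite[Corollary 2]{KV}.
The value $k/(k+1)$ is the classical mean-square exponent for strongly convex
functions \cite{PT}.

\section{Convergence of Stochastic Approximation}\label{sec:sa}

We now check that the argument of Section \ref{ssec:main} also proves
\cite[Theorem 5]{KV}.
Let $\{\theta_t\}$ be generated by \eqref{eq:sa}, and assume the following.
\begin{enumerate}
\item[(F)] $f$ is $S$-Lipschitz and $f(0)=0$.
\item[(N)] $\|E_t\xi_{t+1}\|\le\mu_t(1+\|\theta_t\|)$ and
$CV_t(\xi_{t+1})\le M_t^2(1+\|\theta_t\|^2)$.
\item[(L)] $V:\R^d\to\R$ has an $L$-Lipschitz gradient, $\nabla V(0)=0$, and
$a\|\theta\|^2\le V(\theta)\le b\|\theta\|^2$ for constants $a,b>0$.
\end{enumerate}
Write $V_t=V(\theta_t)$ and $\dot V=\langle\nabla V,f\rangle$.

\begin{theorem}\label{thm:sa}
Suppose that (F), (N), (L) and \eqref{eq:sum} hold.
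\begin{enumerate}
\item If $\dot V\le0$, then $V_t$ converges, and $V_t$ and $\theta_t$ are
bounded.
\item If $\sum\alpha_t=\infty$ and $\dot V(\theta)\le-\psi(\|\theta\|)$ with
$\psi$ of Class $\mathcal B$, then $V_t\to0$ and $\theta_t\to0$.
\item If $\dot V(\theta)\le-c\|\theta\|^2$ with $c>0$, and
$\mu_t,M_t,\alpha_t,\nu$ are as in Theorem \ref{thm:rate}, then $V_t$ and
$\|\theta_t\|^2$ are $o(t^{-\lambda})$ for every $\lambda\in(0,\nu)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Define $\varepsilon_t$ by \eqref{eq:eps}, now with
$\kappa=(1+1/a)\max\{1,S^2,L^2\}$.
Each of $\|\nabla V(\theta_t)\|$, $\|f(\theta_t)\|$ and $1+\|\theta_t\|$ is at
most $\sqrt{\kappa(1+V_t)}$.
Therefore
\begin{align*}
|\langle\nabla V(\theta_t),E_t\xi_{t+1}\rangle|&\le\kappa\mu_t(1+V_t),\\
E_t\|f(\theta_t)+\xi_{t+1}\|^2&\le\kappa[(1+\mu_t)^2+M_t^2](1+V_t).
\end{align*}
These are the two bounds used in the proof of Lemma \ref{lem:step}.
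That proof, with \eqref{eq:taylor} applied to $V$, shows that
$Y_t=1+t^\lambda V_t$ satisfies
\[
r_t\le(t+1)^\lambda
\left[\varepsilon_t+\frac{\alpha_t\dot V(\theta_t)+\lambda V_t/t}{Y_t}\right].
\]
Take $\lambda=0$.
If $\dot V\le0$, then Theorem \ref{thm:drift} and (L) give Item 1, and also
$\sum\alpha_t|\dot V(\theta_t)|/(1+V_t)<\infty$.
If $\lim V_t>0$ in Item 2, then by (L) the norm $\|\theta_t\|$ eventually stays
in a compact subinterval of $(0,\infty)$.
So $|\dot V(\theta_t)|/(1+V_t)$ stays away from zero, which contradicts
$\sum\alpha_t=\infty$.
In Item 3, take $\lambda\in(0,\nu)$.
For large $t$ we have
$\alpha_t\dot V(\theta_t)\le-(c/b)\alpha_tV_t\le-\lambda V_t/t$, and so
$r_t\le(t+1)^\lambda\varepsilon_t=O(t^{\lambda-\nu-1})$.
Thus $t^\lambda V_t$ is bounded for each $\lambda<\nu$, and Item 3 follows
from (L).
\end{proof}

\section{Conclusions}\label{sec:conc}

We have derived the convergence and rate theorems of \cite{KV}, for both SGD
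and SA, from one bound on a relative drift and the convergence of a positive
supermartingale.
The same criterion, applied to a thresholded process, gives the optimal almost
sure exponent for SGD under the assumptions of \cite{KV}.

Two directions remain to be explored.
One is to determine the logarithmic corrections at $\lambda=\nu^*$.
The other is to find an equally short relative drift bound for momentum
methods with biased gradients.

\end{document}
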